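\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{An elementary proof of the diffusion limit for stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lanconelli and Lauria showed that stochastic gradient descent, with the intensity of its noise held fixed, converges in distribution to an It\^o diffusion as the time step vanishes. We derive their theorem from the classical central limit theorem and one Gronwall estimate, which covers the iteration and the diffusion at once. No tightness criterion, martingale problem, coupling or functional limit theorem is used. Their hypothesis on the second derivatives of the noise covariance is not needed.
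\end{abstract}

\section{Introduction}

\emph{Stochastic gradient descent} (SGD), which originates in \cite{RM}, seeks a minimum of an average $f=\frac1n\sum_{i=1}^n f_i$ of loss functions $f_i:\R^d\to\R$ by following one randomly chosen gradient at a time:
\begin{align}\label{sgd}
x_{k+1}=x_k-\eta\nabla f_{\gamma_{k+1}}(x_k),\quad k\geq 0.
\end{align}
The starting point $x_0\in\R^d$ is deterministic, $\eta>0$ is the \emph{learning rate}, and $\gamma_1,\gamma_2,\dots$ are independent and uniform on $\{1,\dots,n\}$.

Li, Tai and E \cite{LTE} approximate \eqref{sgd} by a stochastic differential equation (SDE) driven by Brownian motion. Lanconelli and Lauria \cite{LL} account for the Gaussian noise in that equation by a limit theorem on path space. Their proof checks the hypotheses of the Stroock--Varadhan convergence theorem \cite{SV}, in the form given in \cite{Nelson}, and so rests on a tightness criterion and on the theory of martingale problems. One could instead combine Donsker's theorem with the stability theory for SDEs of \cite{KP}, which again leaves the main work to a general theorem. Quantitative results for recursions of the same type have been obtained by coupling, for bounded nondegenerate noise in \cite{CYBJ} and for bounded coefficients in \cite{Kifer}.

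In this note we prove the theorem of \cite{LL} directly. We freeze the coefficients on time blocks of length $h$. For both the iteration and the SDE, this changes the \emph{whole path} by $O(h^{1/4})$ in $L^4$, uniformly in $\eta$. The frozen iteration depends on the noise only through its block sums, and the ordinary central limit theorem applies to these.

The ingredients have a history. The comparison of a Markov chain with a scheme frozen on a coarser grid goes back at least to Gikhman and Skorokhod \cite{GS}, and blocks are also used in \cite{CYBJ} and \cite{Kifer}. Our estimate is the usual strong error bound for the Euler scheme, run with a random walk as well as with Brownian motion, and our last step is the approximation argument of \cite[Theorem 3.2]{Bill}. Factoring the covariance through the centered gradients is the device of \cite{GKK}. The Lipschitz continuity of its square root, already used in \cite{LTE}, is an instance of an inequality of Araki and Yamagami \cite{AY} (see also \cite{Kit}), whose short proof we include. What we add is an arrangement in which a single estimate replaces both the proof of tightness and the characterization of limit points.

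\section{The rescaled iteration and statement of the main result}

We first recall the setting of \cite{LL}. A step of \eqref{sgd} is the sum of the drift $-\eta\nabla f(x_k)$ and a centered term with conditional covariance $\eta^2\Sigma(x_k)$, where
\begin{align*}
\Sigma(x):=\frac1n\sum_{i=1}^n(\nabla f(x)-\nabla f_i(x))(\nabla f(x)-\nabla f_i(x))^\top .
\end{align*}
One of the two factors $\eta$ in this covariance is regarded as a time step, and the other is replaced by a constant $\bar\eta>0$. This gives the recursion
\begin{align}\label{chain}
x^{(\eta)}_{\eta(k+1)}=x^{(\eta)}_{\eta k}-\nabla f(x^{(\eta)}_{\eta k})\,\eta+\sqrt{\bar\eta\eta}\,\big(\nabla f-\nabla f_{\gamma_{k+1}}\big)(x^{(\eta)}_{\eta k}),\qquad x^{(\eta)}_0=x_0,
\end{align}
which is \eqref{sgd} when $\eta=\bar\eta$. Matching means and covariances suggests, as $\eta\to0$ with $\bar\eta$ fixed, the limit
\begin{align}\label{SDE}
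dX_t=-\nabla f(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0,
\end{align}
where $\sigma:=(\bar\eta\Sigma)^{1/2}$ and $B$ is a standard Brownian motion in $\R^d$. As in \cite{LL}, we identify \eqref{chain} with the step process $X^{(\eta)}_t:=x^{(\eta)}_{\eta\lfloor t/\eta\rfloor}$, a random element of the Skorokhod space $D:=D([0,\infty),\R^d)$.

\begin{theorem}\label{main}
Let $\nabla f_1,\dots,\nabla f_n$ be Lipschitz continuous. Then \eqref{SDE} has a weak solution $X$, unique in law, and $X^{(\eta)}$ converges to $X$ in distribution in $D$ as $\eta\to0$.
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{LL} has the same conclusion under the further hypothesis $|\langle\theta,\partial_{x_j}^2\Sigma(x)\theta\rangle|\leq\lambda_0\|\theta\|^2$ for all $x,\theta,j$. This can fail even for smooth convex losses with Lipschitz gradients. For $d=1$, $n=2$, $f_1(x)=x^2/2-\cos x$ and $f_2=0$, the second derivative of $\Sigma(x)=(x+\sin x)^2/4$ is unbounded.
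\end{remark}

\section{Proof of Theorem \ref{main}}

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. Besides the central limit theorem, Gronwall's lemma, and the portmanteau and continuous mapping theorems, we use three textbook facts.
\begin{itemize}
\item \emph{It\^o's theorem} \cite[Sections 5.2, 5.3]{KS}. On any filtered space carrying a Brownian motion, an SDE with Lipschitz coefficients and deterministic initial value has a unique solution $Y$, and $\E\sup_{t\leq T}\|Y_t\|^4<\infty$ for every $T$.
\item \emph{The Burkholder--Davis--Gundy inequality} \cite{Burk}, \cite[Section 3.3]{KS}. A martingale $M$ in $\R^d$ that starts at zero, and is either continuous or indexed by discrete time, satisfies $\E\sup_{u\leq t}\|M_u\|^4\leq c_d\,\E([M]_t^2)$. Here $[M]$ is the sum of the quadratic variations of the coordinates.
\item \emph{The Skorokhod topology} \cite[Section 3.5]{EK}. We have $v_k\to v$ in $D$ whenever $v_k-v\circ\lambda_k\to0$ locally uniformly, for increasing homeomorphisms $\lambda_k$ of $[0,\infty)$ that tend locally uniformly to the identity. The standard metric $\rho$ of $D$ satisfies
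\begin{align}\label{metric}
\rho(v,w)\leq\sup_{t\leq T}\|v(t)-w(t)\|+e^{-T},\quad T>0.
\end{align}
\end{itemize}

\subsection{A general approximation lemma}

Let $W$ be either of the following processes in $\R^{1+m}$.
\begin{itemize}
\item \emph{Brownian case}: $W_t=(t,B_t)$, with $B$ a standard Brownian motion in $\R^m$. Integrals against $W$ are It\^o integrals, and every $s\geq0$ is called a \emph{grid time}.
\item \emph{Random walk case}: $W_t=(\eta k,\sqrt\eta\,(\xi_1+\dots+\xi_k))$ for $k=\lfloor t/\eta\rfloor$, where the $\xi_k$ are i.i.d.\ and centered, with $\|\xi_k\|^2\leq m$. The \emph{grid times} are the multiples of $\eta$. Integrands $U$ are adapted and constant on each interval $[k\eta,(k+1)\eta)$, and
\begin{align*}
\int_0^tU_r\,dW_r:=\sum_{0\leq k<\lfloor t/\eta\rfloor}U_{k\eta}\,(W_{(k+1)\eta}-W_{k\eta}).
\end{align*}
\end{itemize}
Given a Lipschitz map $\Phi:\R^d\to\R^{d\times(1+m)}$, let $Y$ be the solution of
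\begin{align}\label{Y}
Y_t=x_0+\int_0^t\Phi(Y_r)\,dW_r,\quad t\geq0.
\end{align}
For a grid time $h\in(0,1]$, the \emph{frozen process} with block length $h$ is
\begin{align}\label{Z}
Z_t:=z_{\lfloor t/h\rfloor},\quad\text{where}\quad z_0=x_0,\quad z_{j+1}=z_j+\Phi(z_j)(W_{(j+1)h}-W_{jh}).
\end{align}
Fix $T>0$. Constants denoted by $C$ depend only on $T,x_0,\Phi,d,m$, and never on $\eta$ or $h$.

\begin{lemma}\label{freeze}
In both cases, $\E\sup_{t\leq T}\|Y_t-Z_t\|^4\leq Ch$.
\end{lemma}

\begin{proof}
For a grid time $s$, a time $t\in[s,T]$, and an integrand $U$ with fourth moments bounded on $[0,T]$, we have
\begin{align}\label{basic}
\E\sup_{s\leq u\leq t}\Big\|\int_s^uU_r\,dW_r\Big\|^4\leq C(t-s)\int_s^t\E\|U_r\|^4\,dr.
\end{align}
Indeed, put $Q:=\int_s^t\|U_r\|^2dr$. The first coordinate of $W$ contributes at most $\int_s^t\|U_r\|\,dr\leq\sqrt{TQ}$ to the norm of the integral. The others contribute a martingale with quadratic variation at most $mQ$. By the Burkholder--Davis--Gundy inequality, the left side of \eqref{basic} is therefore at most $C\,\E(Q^2)$, and $Q^2\leq(t-s)\int_s^t\|U_r\|^4dr$ by Cauchy--Schwarz.

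We apply \eqref{basic} three times. All the moments involved are finite, by It\^o's theorem for $Y$ in the Brownian case and by induction on the steps otherwise.

First, \eqref{Y} and the linear growth of $\Phi$ give $\E\|Y_t\|^4\leq C+C\int_0^t\E\|Y_r\|^4dr$. By Gronwall's lemma, $\E\|\Phi(Y_t)\|^4\leq C$ for $t\leq T$.

Second, write $\underline t:=h\lfloor t/h\rfloor$. On a single block, \eqref{basic} now bounds the expected supremum of $\|Y_t-Y_{\underline t}\|^4$ by $Ch^2$. At most $(T+1)/h$ blocks meet $[0,T]$, and summing over them yields
\begin{align*}
\E\sup_{t\leq T}\|Y_t-Y_{\underline t}\|^4\leq Ch.
\end{align*}

Third, \eqref{Z} says that $Z_t=x_0+\int_0^{\underline t}\Phi(Z_r)\,dW_r$, so
\begin{align*}
Y_t-Z_t=(Y_t-Y_{\underline t})+\int_0^{\underline t}\big(\Phi(Y_r)-\Phi(Z_r)\big)\,dW_r.
\end{align*}
Since $\Phi$ is Lipschitz, the function $g(t):=\E\sup_{u\leq t}\|Y_u-Z_u\|^4$ satisfies $g(t)\leq Ch+C\int_0^tg(r)\,dr$ on $[0,T]$. Gronwall's lemma gives $g(T)\leq Ch$.
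\end{proof}

\subsection{Proof of the main result}

\begin{itemize}
\item \emph{The iteration has the form \eqref{Y}}. Let $G(x)$ be the $d\times n$ matrix with columns $\sqrt{\bar\eta/n}\,(\nabla f(x)-\nabla f_i(x))$. Then $G$ is Lipschitz, $GG^\top=\bar\eta\Sigma$, and the columns of $G$ sum to zero. With $e_1,\dots,e_n$ the standard basis of $\R^n$, set
\begin{align*}
\xi_k:=\sqrt n\,\Big(e_{\gamma_k}-\frac1n\sum_{i=1}^ne_i\Big).
\end{align*}
These vectors are i.i.d.\ and centered, $\|\xi_k\|^2=n-1$, and
\begin{align}\label{noise}
G(x)\xi_k=\sqrt{\bar\eta}\,(\nabla f(x)-\nabla f_{\gamma_k}(x)).
\end{align}
Hence $X^{(\eta)}$ solves \eqref{Y} in the random walk case, with $m=n$ and $\Phi=(-\nabla f,G)$.

\item \emph{The SDE has the form \eqref{Y}}. We must check that $\sigma$ is Lipschitz. Let $S,R$ be symmetric matrices with orthonormal eigenbases $(u_i),(v_j)$ and eigenvalues $(\alpha_i),(\beta_j)$. Computing the norms in these two bases,
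\begin{align*}
\big\|(S^2)^{1/2}-(R^2)^{1/2}\big\|^2&=\sum_{i,j}(|\alpha_i|-|\beta_j|)^2\langle u_i,v_j\rangle^2\\
&\leq\sum_{i,j}(\alpha_i-\beta_j)^2\langle u_i,v_j\rangle^2=\|S-R\|^2.
\end{align*}
For $S=\left(\begin{smallmatrix}0&G(x)\\G(x)^\top&0\end{smallmatrix}\right)$, the matrix $S^2$ is block diagonal and the upper block of $(S^2)^{1/2}$ is $\sigma(x)$. Thus $\|\sigma(x)-\sigma(y)\|\leq\sqrt2\,\|G(x)-G(y)\|$. By It\^o's theorem, \eqref{SDE} has a solution. Let $X$ be any weak solution. It solves \eqref{Y} in the Brownian case, with $m=d$ and $\Phi=(-\nabla f,\sigma)$.

\item \emph{The frozen processes converge}. Fix $h\in(0,1]$. For $\eta\leq h$ put $N:=\lfloor h/\eta\rfloor$ and $h_\eta:=N\eta$, so that $h_\eta\leq h$ and $h_\eta\to h$ as $\eta\to0$. Let $Z$ be the frozen process of $X$ with block length $h$, and $Z^{(\eta)}$ that of $X^{(\eta)}$ with block length $h_\eta$. The successive values of $Z^{(\eta)}$ obey
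\begin{align}\label{blocks}
z_{j+1}=z_j-\nabla f(z_j)\,h_\eta+G(z_j)\,\zeta_j^{(\eta)},\qquad \zeta_j^{(\eta)}:=\sqrt\eta\sum_{k=jN+1}^{(j+1)N}\xi_k.
\end{align}
The $\zeta_j^{(\eta)}$, $j\geq0$, are independent. By the central limit theorem they converge jointly in distribution, as $\eta\to0$, to independent centered Gaussian vectors $\zeta_j$ with covariance $h\,\E[\xi_1\xi_1^\top]$.

The path $Z^{(\eta)}\in D$ is a fixed continuous function of $(h_\eta,\zeta_0^{(\eta)},\zeta_1^{(\eta)},\dots)$, for the product topology. Indeed, each $z_j$ depends continuously on finitely many of these variables, and a linear time change aligns the jump times for two different block lengths. So $Z^{(\eta)}$ converges in distribution to the step process built from \eqref{blocks} with $h,\zeta_j$ in place of $h_\eta,\zeta^{(\eta)}_j$.

By \eqref{noise}, $G(x)\zeta_j$ has covariance $h\bar\eta\Sigma(x)$. The values of the limit therefore form the Markov chain that starts at $x_0$ and has transition law
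\begin{align*}
x\mapsto\mathcal N\big(x-h\nabla f(x),\,h\bar\eta\Sigma(x)\big).
\end{align*}
By \eqref{Z}, so do the values of $Z$. Hence $Z^{(\eta)}\to Z$ in distribution.

\item \emph{Conclusion}. Let $F:D\to\R$ be bounded and $1$-Lipschitz for $\rho$. Lemma \ref{freeze} and \eqref{metric}, applied to the pairs $(X^{(\eta)},Z^{(\eta)})$ and $(X,Z)$, give
\begin{align*}
|\E F(X^{(\eta)})-\E F(X)|\leq|\E F(Z^{(\eta)})-\E F(Z)|+Ch^{1/4}+2e^{-T}.
\end{align*}
Let $\eta\to0$, then $h\to0$, then $T\to\infty$. We obtain $\E F(X^{(\eta)})\to\E F(X)$, and by the portmanteau theorem $X^{(\eta)}\to X$ in distribution. Since $X$ was an arbitrary weak solution, all weak solutions have the same law.\hfill$\square$
\end{itemize}

\end{document}
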